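# The Exact Worth of a Good Initial Point in Least-Squares Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A good initial point relaxes the restricted isometry (RIP) constant $\delta$ that non-convex matrix sensing requires. Zhang and Zhang showed that $\delta<\sqrt{1-\rho}$ excludes spurious local minima within normalized distance $\rho$ of the ground truth. Their bound and its later improvements all lie below the threshold for excluding spurious *critical points*. We determine the *second-order* threshold exactly, for every ground truth, rank and radius. It is the value of an explicit problem in two scalar variables. It equals $1-\rho^2/9+O(\rho^4)$ for small $\rho$, and it strictly exceeds the first-order threshold at every radius. We also find, in closed form, the lowest loss that a spurious second-order point can have. This gives the largest radius from which every descent method that reaches a second-order point must succeed. As $\delta\to1$, this radius is asymptotic to $\frac{3\sqrt3}{2}(1-\delta)$.

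## 1 Introduction

Local search on a non-convex objective can end at a spurious local minimum. In low-rank recovery there are two standard protections. A *global* guarantee uses enough samples to remove all such minima. A *local* guarantee uses fewer samples and removes only those near the solution, so it needs a good initial point.

We study the exchange rate between samples and initial accuracy in matrix sensing. The ground truth is $ZZ^T$, where $Z\in\mathbb R^{n\times r^\star}$ has full column rank. Given a linear operator $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ and a search rank $r$ with $r^\star\le r<n$, one solves
$$\min_{X\in\mathbb R^{n\times r}} f_{\mathcal A}(X)=\|\mathcal A(XX^T-ZZ^T)\|^2 .$$
For $r=r^\star$, Zhang and Zhang [1] expressed the exchange rate through a threshold $\delta_{\rm soc}(\mathcal B_\varepsilon)$. This is the smallest RIP constant that permits a spurious second-order point of relative error at most $\varepsilon$. They bounded it from below using the gradient condition.

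In this paper we compute the threshold itself. The main step shows that every spurious second-order point is dominated by a member of an explicit two-parameter family, simultaneously in error, loss and RIP constant. Control of the loss also answers a second question. An algorithm may leave the neighborhood in which it starts, but a descent method cannot leave its sublevel set. We determine exactly how accurate the initial point must be for that set to be free of spurious second-order points.

## 2 Related Work

Throughout, we write
$$\lambda=\sigma_{\min}^2(Z),\qquad C=\|ZZ^T\|_F/\lambda,\qquad \rho=C\varepsilon,$$
$$\mathcal B_\varepsilon=\{X:\|XX^T-ZZ^T\|_F\le\varepsilon\|ZZ^T\|_F=\rho\lambda\}.$$

**Local Guarantees.** Each of the following conditions is known to exclude spurious local minima from $\mathcal B_\varepsilon$:

- $\delta^2<1-\rho$, for $r=r^\star$ [1] and for $r\ge r^\star$ [4];
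- $\delta^2<1-\frac{\rho^2}{2(1-\rho)}$, for $r=1$ and $\rho\le\frac{\sqrt5-1}{2}$ [2];
- $\delta^2<1-\frac{3+2\sqrt2}{4}\rho^2$, for $r=r^\star$ [3].

Bi, Zhang and Lavaei [5] proved that gradient descent converges linearly from $\mathcal B_\varepsilon$ when $r=r^\star$ and $\rho<2(\sqrt2-1)(1-\delta)$. A rank-one guarantee for sublevel sets appears in [2]. The results of [3, 5] also cover non-quadratic losses. Our proofs use a feature of least squares: one operator $\mathcal A^T\mathcal A$ determines both the gradient and the Hessian.

**Global Guarantees.** The condition $\delta<1/5$ removes all spurious local minima [6, 7]. For $r=r^\star$ the sharp constant is $1/2$, as shown in [2, 8] for rank one and in [9] for every rank. For $r\ge r^\star$ it is $1/(1+\sqrt{r^\star/r})$; see [9, 10].

We borrow several ideas from this work. Optimizing over counterexamples, and restricting to the column space of $[X,Z]$, come from [2, 8]. Counterexamples that are rank-one perturbations of the identity appear in [9, 10]. The members of our family with $w=1$ are the orthogonal configurations used in [8, 9].

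## 3 Our Approach: The Unrelaxed Second-Order Threshold

**Definition 1** ($\delta$-RIP). For $\delta\in[0,1)$, the operator $\mathcal A$ satisfies $\delta$-RIP if
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le r+r^\star .$$

Our counterexamples satisfy these inequalities for all $M$, so the results are the same for any higher RIP order. We call $X$ a *second-order point* if $\nabla f_{\mathcal A}(X)=0$ and $\nabla^2f_{\mathcal A}(X)\succeq0$. We call it *spurious* if $XX^T\ne ZZ^T$.

**Definition 2** (Thresholds [1]). Fix $Z$ and $\varepsilon>0$. The threshold $\delta_{\rm soc}(\mathcal B_\varepsilon)$ is the infimum of those $\delta$ for which some $\delta$-RIP operator, with any number of measurements, has a spurious second-order point in $\mathcal B_\varepsilon$. The threshold $\delta_{\rm foc}(\mathcal B_\varepsilon)$ is defined likewise, with critical points in place of second-order points.

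For $r=r^\star$, Theorem 4 of [1] states that the smallest RIP constant making a given spurious $X$ critical is
$$\delta_{\rm foc}(X)=\left(1-\frac{\|Z^T(I-XX^\dagger)Z\|_F^2}{\|XX^T-ZZ^T\|_F^2}\right)^{1/2}.\tag{1}$$

To include the Hessian, put $E=XX^T-ZZ^T$ and $T=XY^T+YX^T$. The curvature in direction $Y$ contains the term $\|\mathcal A(T)\|^2$. Bounding this term by $(1+\delta)\|T\|_F^2$ loses information. At a critical point, however, $\mathcal A(T)$ is orthogonal to $\mathcal A(E)$, so
$$\|\mathcal A(T)\|^2=\|\mathcal A(T+E)\|^2-f_{\mathcal A}(X).$$
We apply RIP to $T+E$ instead. For the single direction from $X$ to an aligned copy of $Z$, this resembles the calculation in [7]. We show that using it in all directions loses nothing.

## 4 Main Results

When $X$ has rank $r$, choose an orthonormal basis of $\mathbb R^n$ in which
$$X=\begin{bmatrix}X_1\\0\end{bmatrix},\qquad Z=\begin{bmatrix}Z_1\\Z_2\end{bmatrix},\qquad X_1\in\mathbb R^{r\times r}.$$
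Put $W=Z_2Z_2^T$, $e=\|E\|_F$ and $\mu=(1-\delta)/(1+\delta)$. Our first result is the second-order counterpart of (1).

**Theorem 3.** *Let $XX^T\neq ZZ^T$, $\delta\in[0,1)$ and $\ell\in\mathbb R$. The following are equivalent.*

*(i) For some $\delta$-RIP operator, $X$ is a second-order point with $f_{\mathcal A}(X)=(1+\delta)\ell$.*

*(ii) We have $\operatorname{rank}X=r$ and $0<\ell<\|W\|_F^2$, and there is a symmetric $\Gamma$ with $\langle\Gamma,W\rangle=\ell$ such that*
$$\mu(e^2-\ell)\le\ell-\|\Gamma\|_F^2,\tag{2}$$
$$\ell+2\langle\Gamma,Y_2Y_2^T\rangle\le\|W\|_F^2+2\|Y_2X_1^T-Z_2Z_1^T\|_F^2\quad\text{for all }Y_2\in\mathbb R^{(n-r)\times r}.\tag{3}$$

*Under (ii), with $F=E+\operatorname{diag}(0,\Gamma)$, one may take $\mathcal A^T\mathcal A=(1+\delta)\mathcal H$, where*
$$\mathcal H(M)=M-\frac{\langle F,M\rangle}{e^2-\ell}F.\tag{4}$$

The proof is in Appendix A. The harder task is to optimize over $X$. The answer involves the planar set
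$$\mathcal P=\{(w,g):0<3g\le w\le1\}\ \cup\ \{(1,g):0<g\le\tfrac12\}$$
and, for integers $q\ge0$, the functions
$$a(w,g)=\Big[g+(1-w)\frac{3g-w}{w-g}\Big]_+,$$
$$R_q(w,g)=2w-w^2+qg^2+a(w,g)^2,\qquad d_q(w,g)=1-\frac{2g(w-g)}{R_q(w,g)-g^2}.$$
Here $[x]_+=\max\{x,0\}$. Define
$$\Delta_q(\rho)=\min\{d_q(w,g):(w,g)\in\mathcal P,\ R_q(w,g)\le\rho^2\}.\tag{5}$$

**Theorem 4** (Exact local threshold). *Fix any $Z$ and $\varepsilon>0$, and let $q=r-r^\star$. If $r=r^\star$, or $r^\star=1$, or $C\varepsilon\le1$, then*
$$\delta_{\rm soc}(\mathcal B_\varepsilon)=\Delta_q(C\varepsilon).$$
*In the remaining case, $\Delta_0(C\varepsilon)\le\delta_{\rm soc}(\mathcal B_\varepsilon)\le\Delta_q(C\varepsilon)$. In all cases, for every $\delta\in(\Delta_q(C\varepsilon),1)$, some $\delta$-RIP operator has a spurious local minimum in $\mathcal B_\varepsilon$.*

In the setting $r=r^\star$ of [1], the threshold therefore depends on the dimension, rank and spectrum only through $C\varepsilon$.

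**Corollary 5.** *For $0<\rho\le1$, put $\xi=\sqrt{1-\rho^2}$ and $\zeta=\sqrt{1-8\rho^2/9}$. Then*
$$\frac{2+7\xi}{4+5\xi}\le\Delta_0(\rho)\le\frac{3+13\zeta}{7+9\zeta},\tag{6}$$
*and so $\Delta_0(\rho)=1-\rho^2/9+O(\rho^4)$. For $\rho^2\ge10/9$,*
$$\Delta_0(\rho)=1-2g(1-g),\qquad g=\min\{\sqrt{\rho^2-1},\tfrac12\}.$$
*Moreover, if $r=r^\star$, then $\delta_{\rm soc}(\mathcal B_\varepsilon)>\delta_{\rm foc}(\mathcal B_\varepsilon)$ for every $\varepsilon>0$.*

The lower bound in (6) strictly improves all three conditions listed in Section 2, as we check in Section 5.3. The plots in [1] suggested that the Hessian condition is inactive near the ground truth. Corollary 5 shows that it changes the threshold at every radius, so no argument that excludes all spurious critical points can reach Theorem 4.

For sub-Gaussian ensembles, $m\ge C_0nr/\delta^2$ samples give $\delta$-RIP with high probability [11]. Hence $m>C_0nr/\Delta_0(\rho)^2$ samples remove the spurious local minima in $\mathcal B_\varepsilon$. The multiplier of $C_0nr$ is $1+\frac29\rho^2+O(\rho^4)$, compared with $1/(1-\rho)$ in [1].

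We now turn to descent methods. For $\delta\in[\frac12,1)$ define
$$L_1=\frac{1-\sqrt{2\delta-1}}2,\qquad L_2=\frac{\theta_+(1-3\theta_+)^2}{(1-2\theta_+-\theta_+^2)^2},\qquad\theta_+=\frac{1+\sqrt{3\delta^2-2}}{3(1+\delta)},$$
with $L_2=\infty$ when $\delta^2<2/3$. Put $L(\delta)=\min\{L_1,L_2\}$.

**Theorem 6** (Exact radius for descent). *Let $\mathcal A$ satisfy $\delta$-RIP with $\delta\in[\frac12,1)$. Every spurious second-order point satisfies*
$$f_{\mathcal A}(X)\ge(1+\delta)\lambda^2L(\delta).\tag{7}$$
*Consequently, if $X_0\in\mathcal B_\varepsilon$ and $C\varepsilon<\sqrt{L(\delta)}$, then*
$$\nabla f_{\mathcal A}(X)=0,\quad\nabla^2f_{\mathcal A}(X)\succeq0,\quad f_{\mathcal A}(X)\le f_{\mathcal A}(X_0)\quad\Longrightarrow\quad XX^T=ZZ^T.\tag{8}$$
*If $r=r^\star$, both statements are sharp for every $Z$ and $\delta$. That is, some $\delta$-RIP operator attains equality in (7), and violates (8) for some $X_0\in\mathcal B_\varepsilon$ with $C\varepsilon=\sqrt{L(\delta)}$.*

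As $\delta\to1$, we have $\sqrt{L(\delta)}\sim\frac{3\sqrt3}{2}(1-\delta)\approx2.60(1-\delta)$. The radius in [5] is about $0.83(1-\delta)$, although that result also provides a convergence rate.

## 5 Proof of Main Results

### 5.1 Notation and Two Lemmas

Matrices carry the trace inner product, and $A\succeq B$ means that $A-B$ is positive semidefinite. By scaling $X$ and $Z$ together, we assume from now on that $\lambda=1$.

On $\mathcal P$ we have $a\ge g-(1-w)$. Thus $a^2-g^2\ge2g(a-g)\ge-2w(1-w)$, which gives $R_q-g^2\ge w^2$. Also $R_q-g^2\ge w-g$. With $\theta=g/w$, these bounds yield
$$\max\{1-2\theta(1-\theta),\,1-2g\}\le d_q(w,g)<1.\tag{9}$$
Problem (5) is feasible: take $g=w/3$ with $w$ small. Its minimum is attained, because $d_q\to1$ as $g\to0$ and $\mathcal P\cap\{g\ge g_0\}$ is compact for $g_0>0$.

The first lemma is the main technical step. Its proof is in Appendix B.

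**Lemma 7** (Reduction). *Let $X$ be a spurious second-order point of a $\delta$-RIP operator, with $f_{\mathcal A}(X)=(1+\delta)\ell$. Then some $(w',g')\in\mathcal P$ satisfies*
$$R_0(w',g')\le e^2,\qquad d_0(w',g')\le\delta,\qquad w'g'\le\ell.$$
*If $r^\star=1$ or $e\le1$, the same holds with $R_q,d_q$ in place of $R_0,d_0$, where $q=r-r^\star$.*

The second lemma shows that every point of $\mathcal P$ occurs.

**Lemma 8** (Construction). *Fix $Z$ and $(w,g)\in\mathcal P$, and let $q=r-r^\star$ and $\delta=d_q(w,g)$. Some $\delta$-RIP operator of the form (4) has a spurious second-order point with $e^2=R_q(w,g)$ and $\ell=wg$.*

*Proof.* We may assume that $Z$ has orthogonal columns and that the last one, $z$, has unit length. Put $p=1-w$ and
$$s=p+a(w,g)=\max\Big\{p,\ g+\frac{2pg}{w-g}\Big\}.$$
Since $n\ge r^\star+q+1$, there are orthonormal vectors $u,v,u_1,\dots,u_q$, orthogonal to the other columns of $Z$, with $z=\sqrt p\,u+\sqrt w\,v$. Form $X$ from $Z$ by replacing $z$ with the columns
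$$\sqrt s\,u,\quad\sqrt g\,u_1,\quad\dots,\quad\sqrt g\,u_q.$$
Choose $\Gamma$ so that $\operatorname{diag}(0,\Gamma)=gvv^T$. Then $\|W\|_F=w$, $\ell=wg<w^2$, and $e^2=a^2+2pw+w^2+qg^2=R_q$. The definition of $d_q$ makes (2) an equality.

Use a basis that begins with the normalized columns of $X$, followed by $v$. Then $X_1$ is diagonal with $X_1^2\succeq gI$. The only possibly nonzero entry of $Z_2Z_1^T$ is $\sqrt{pw}$, in position $(v,u)$. Let $y$ be the entry of $Y_2$ in that position. Every other entry contributes at least as much to the right side of (3) as to the left. So (3) reduces to
$$gy^2-(\sqrt s\,y-\sqrt{pw})^2\le w(w-g)/2\qquad\text{for all }y.$$
If $p=0$, then $s=g$ and the left side vanishes. If $p>0$, its maximum is $gpw/(s-g)\le w(w-g)/2$. Theorem 3 completes the proof. ∎

### 5.2 Proof of Theorem 4

Lemma 7 gives the lower bounds on $\delta_{\rm soc}(\mathcal B_\varepsilon)$. Lemma 8, applied at a minimizer of (5), gives the upper bound.

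Now let $\delta>\Delta_q(\rho)$, and let $X$ and $\mathcal H$ come from that construction. Set
$$\mathcal H_\eta(M)=\mathcal H(M)+\eta\big(M-\langle E,M\rangle E/e^2\big),\qquad\mathcal A^T\mathcal A=\frac{1+\delta}{1+\eta}\mathcal H_\eta .$$
For small $\eta>0$ this operator satisfies $\delta$-RIP. Since $\mathcal H_\eta(E)=\mathcal H(E)$, the point $X$ remains critical.

Up to a positive factor, the curvature in direction $Y$ increases by $\eta\operatorname{dist}(T,\operatorname{span}E)^2$. This is positive when $T\ne0$, because the lower right block is zero in $T$ and nonzero in $E$. If $Y\neq0$ and $X^TY$ is symmetric, then
$$\|T\|_F^2=2\|XY^T\|_F^2+2\|X^TY\|_F^2>0.$$
So the Hessian is positive definite on the subspace where $X^TY$ is symmetric.

By orthogonal Procrustes alignment, any $X'$ can be multiplied on the right by an orthogonal matrix to give $X+Y$, with $Y$ in this subspace and $\|Y\|_F\le\|X'-X\|_F$. This does not change the loss. Hence $X$ is a local minimum. ∎

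### 5.3 Proof of Corollary 5

Let $\rho\le1$. A feasible point of (5) has $w<1$, so $\theta=g/w\le1/3$. It also has $2w-w^2\le\rho^2$, so $w\le1-\xi$. Therefore
$$\frac2{1-d_0}\ge\frac{2/w-1-\theta^2}{\theta(1-\theta)}\ge\frac9w-5\ge\frac9{1-\xi}-5,$$
which is the lower bound in (6). The point $w=\frac98(1-\zeta)$, $g=w/3$ has $R_0=\rho^2$ and gives the upper bound.

Let $\rho^2\ge10/9$. By (9), points with $3g\le w$ have $d_0\ge5/9$. Points with $w=1$ have $R_0=1+g^2$ and $d_0=1-2g(1-g)$. The best feasible one has $g=\min\{\sqrt{\rho^2-1},\frac12\}\ge\frac13$, and so has $d_0\le5/9$.

Finally, let $r=r^\star$ and $\rho\le1$. Write $z=\sqrt\xi\,u+\sqrt{1-\xi}\,v$ as in Lemma 8, and replace $z$ by $\sqrt\xi\,u$. The resulting point has $e=\rho$, so (1) gives $\delta_{\rm foc}(\mathcal B_\varepsilon)^2\le2\xi/(1+\xi)$. The strict inequality follows from (6) and the identity
$$(2+7\xi)^2(1+\xi)-2\xi(4+5\xi)^2=(1-\xi)(2+\xi)^2>0.$$
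For $\rho>1$, we have $\delta_{\rm foc}(\mathcal B_\varepsilon)=0$ by monotonicity, while $\Delta_0\ge1/2$ by (9). ∎

The quantity $2\xi/(1+\xi)=1-\rho^2/(1+\xi)^2$ is at least the right side of each condition listed in Section 2. This proves the comparison stated after the corollary.

### 5.4 Proof of Theorem 6

We first show that
$$\min\{wg:(w,g)\in\mathcal P,\ d_0(w,g)\le\delta\}=L(\delta).\tag{10}$$
Write $\ell=wg$, $h=g(w-g)$ and $\kappa=1/\mu$. The constraint $d_0\le\delta$ is equivalent to $(R_0-\ell)/h\le\kappa$.

*Reduction to $w=1$ or $a=0$.* Suppose that $w<1$ and $a>0$. Increase $w$ with $\ell$ fixed, which keeps the point in $\mathcal P$. Along this path,
$$s=1-w+a=g+\frac{2(1-w)g}{w-g}=\frac{g(2-w-g)}{w-g}$$
decreases. Put $B=w(2-w-g)$, so that $R_0-\ell=B+a^2$. With dots denoting derivatives in $w$,
$$\frac{\dot h}{h}=\frac{2g}{w(w-g)}=\frac{2s}{B},\qquad \dot R_0=2s+2a\dot s\le2s.$$
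Hence $(R_0-\ell)/h$ does not increase. We may continue until $w=1$ or $a=0$.

*The case $w=1$.* The constraint is $1-2g(1-g)\le\delta$. Its smallest solution is $g=L_1$, where equality holds.

*The case $a=0$.* With $\theta=g/w$, the conditions $a=0$ and $d_0\le\delta$ say that $\theta<1/3$ and
$$1+\frac{\theta(1-\theta)}{1-3\theta}\le\frac1w\le\frac{1+\theta+\kappa\theta(1-\theta)}2.\tag{11}$$
These bounds are compatible exactly when
$$\pi(\theta):=3\kappa\theta^2-(\kappa+1)\theta+1\le0.$$
This requires $\delta^2\ge2/3$, and then the larger root of $\pi$ is $\theta_+<1/3$. By (11),
$$\ell=\theta w^2\ge\frac{4\theta}{(1+\theta+\kappa\theta(1-\theta))^2}.$$
The derivative of the right side has the sign of $\pi(\theta)$, so its minimum over $\{\pi\le0\}$ is at $\theta_+$. There the two bounds in (11) coincide, which gives $\ell=L_2$ and $d_0=\delta$. This proves (10).

Lemma 7 and (10) give (7). Since $f_{\mathcal A}(X_0)\le(1+\delta)\rho^2$, statement (8) follows.

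For sharpness, let $r=r^\star$ and apply Lemma 8 at the minimizer of (10) found above. This gives equality in (7). The matrix $F$ in (4) is supported on $\operatorname{span}(u,v)$, where it equals
$$\begin{bmatrix}a&-\sqrt{pw}\\-\sqrt{pw}&-(w-g)\end{bmatrix}.$$
Its determinant is negative, since $a=g>0$ when $p=0$. So the conic $\{x\in\operatorname{span}(u,v):x^TFx=z^TFz\}$ has an unbounded connected component through $z$. Choose $x$ on it with $\|xx^T-zz^T\|_F^2=L(\delta)$, and form $X_0$ from $Z$ by replacing $z$ with $x$. The error of $X_0$ is orthogonal to $F$, so
$$f_{\mathcal A}(X_0)=(1+\delta)L(\delta)=f_{\mathcal A}(X).$$
Thus (8) fails. ∎

## 6 Numerical Results

The first table compares RIP thresholds for $r=r^\star>1$. The intervals come from (6). The entry at $\rho=1$ is a numerical evaluation of (5) and is not used in any proof.

| $\rho$ | 0.4 | 0.6 | 0.8 | 1.0 | 1.1 |
|---|---|---|---|---|---|
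| Zhang and Zhang [1] | 0.775 | 0.632 | 0.447 | 0.2 | 0.2 |
| Best of [3] and [9] | 0.876 | 0.690 | 0.5 | 0.5 | 0.5 |
| $\Delta_0(\rho)$ | [0.980, 0.981] | [0.950, 0.952] | [0.885, 0.894] | 0.718 | 0.503 |

The second table compares the radii that guarantee recovery.

| $\delta$ | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|
| Gradient descent [5] | 0.414 | 0.249 | 0.083 | 0.0083 |
| $\sqrt{L(\delta)}$ | 0.707 | 0.429 | 0.207 | 0.0253 |

## 7 Conclusions

For $r=r^\star$, we have determined both the RIP constant that clears a neighborhood of spurious second-order points and the one that clears the sublevel set of every initial point in it. For small $\rho$, the first requires $1-\delta$ of about $\rho^2/9$. The second requires about $2\rho/\sqrt{27}$. In both cases, a worst example alters only the weakest component of the ground truth.

Sharpness here is over all RIP operators and, in Theorem 6, over all descent methods. A particular random ensemble or algorithm may do better. When $r>r^\star\ge2$ and $C\varepsilon>1$, Theorem 4 gives only two-sided bounds.

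## References

[1] G. Zhang and R. Y. Zhang. How many samples is a good initial point worth in low-rank matrix recovery? *NeurIPS*, 2020. arXiv:2006.06915.

[2] R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR* 20, 2019.

[3] Y. Bi and J. Lavaei. Global and local analyses of nonlinear low-rank matrix recovery problems. arXiv:2010.04349.

[4] Z. Ma, Y. Bi, J. Lavaei and S. Sojoudi. Geometric analysis of noisy low-rank matrix recovery in the exact parameterized and the overparameterized regimes. arXiv:2105.08232.

[5] Y. Bi, H. Zhang and J. Lavaei. Local and global linear convergence of general low-rank matrix recovery problems. *AAAI*, 2022.

[6] S. Bhojanapalli, B. Neyshabur and N. Srebro. Global optimality of local search for low rank matrix recovery. *NeurIPS*, 2016.

[7] R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

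[8] R. Y. Zhang, C. Josz, S. Sojoudi and J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*, 2018.

[9] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790.

[10] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[11] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57, 2011.

## Appendix A: Proof of Theorem 3

**(i) implies (ii).** Let $V=\operatorname{range}[X,Z]$. On the symmetric matrices with range in $V$, define a self-adjoint operator $\mathcal H$ by
$$\langle M,\mathcal H(M')\rangle=\langle\mathcal A(M),\mathcal A(M')\rangle/(1+\delta).$$
These matrices have rank at most $r+r^\star$, so $\mu I\preceq\mathcal H\preceq I$. Put $G=\mathcal H(E)$. Then $\ell=\langle E,G\rangle$ satisfies $0<\ell\le e^2$. For directions $Y$ with columns in $V$, the optimality conditions give
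$$GX=0,\qquad2\langle G,YY^T\rangle+\langle T,\mathcal H(T)\rangle\ge0.\tag{12}$$

The rank claim follows from a standard argument. If $Xv=0$ for some $v\ne0$, the directions $Y=yv^T$ with $y\in V$ give $G\succeq0$. Then $\ell=-\langle G,ZZ^T\rangle\le0$, a contradiction. So $X$ has rank $r$. In the block basis, $G=-\operatorname{diag}(0,\Gamma)$ for a symmetric $\Gamma$, and $\ell=\langle\Gamma,W\rangle$.

Since $(\mathcal H-\mu I)(I-\mathcal H)\succeq0$, we have $\langle G-\mu E,E-G\rangle\ge0$. This is (2).

Given $Y_2$ supported in $V$, choose the upper block $Y_1$ of $Y$ so that the upper left block of $T+E$ vanishes. This is possible because $X_1$ is invertible. Since $\langle T,G\rangle=0$,
$$\langle T,\mathcal H(T)\rangle+\ell=\langle T+E,\mathcal H(T+E)\rangle\le\|T+E\|_F^2=2\|Y_2X_1^T-Z_2Z_1^T\|_F^2+\|W\|_F^2.$$
Together with (12), this gives (3) for such $Y_2$. Components of $Y_2$ in $V^\perp$ only increase the right side of (3), so it holds for all $Y_2$.

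Finally, (2) and $\|\Gamma\|_F\ge\ell/\|W\|_F$ give
$$0\le\mu(e^2-\ell)\le\ell-\ell^2/\|W\|_F^2.\tag{13}$$
Hence $\ell\le\|W\|_F^2$. Equality would force $e^2=\|W\|_F^2$, that is, $Z_1Z_1^T=X_1X_1^T$ and $Z_2Z_1^T=0$. The first identity makes $Z_1$ square and invertible. The second then gives $W=0$, which contradicts $\ell>0$.

**(ii) implies (i).** Put $G=-\operatorname{diag}(0,\Gamma)$. Then $F=E-G$ and $\langle F,E\rangle=e^2-\ell>0$. The operator (4) satisfies $\mathcal H(E)=G$. Its eigenvalues are $1$ and
$$1-\frac{\|F\|_F^2}{e^2-\ell}=\frac{\ell-\|\Gamma\|_F^2}{e^2-\ell}\in[\mu,1].$$
Thus $\mathcal A=((1+\delta)\mathcal H)^{1/2}$ satisfies $\delta$-RIP, and $f_{\mathcal A}(X)=(1+\delta)\ell$. The gradient vanishes because $GX=0$.

For any $Y\in\mathbb R^{n\times r}$ we have $\langle F,T\rangle=\langle E,T\rangle$, and so
$$\langle T,\mathcal H(T)\rangle=\min_{\sigma\in\mathbb R}\big\{\|T+\sigma E\|_F^2-\sigma^2\ell\big\}.$$
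Apply (3) to $Y_2/\sigma$, and use continuity at $\sigma=0$. For every $\sigma$,
$$\|T+\sigma E\|_F^2\ge2\|Y_2X_1^T-\sigma Z_2Z_1^T\|_F^2+\sigma^2\|W\|_F^2\ge\sigma^2\ell+2\langle\Gamma,Y_2Y_2^T\rangle.$$
Hence (12) holds for all $Y$, and the Hessian is positive semidefinite. ∎

## Appendix B: Proof of Lemma 7

### B.1 Scalar quantities

Take $\Gamma$ from Theorem 3, let $q=r-r^\star$, and define
$$S=X_1X_1^T,\qquad D=S-Z_1Z_1^T,\qquad Q=Z_1^TZ_1,\qquad N=Z_2^TZ_2,$$
$$w=\operatorname{tr}W=\operatorname{tr}N,\qquad\omega=\|W\|_F=\|N\|_F,\qquad b^2=\langle Q,N\rangle,\qquad g=\ell/w.$$
Then $e^2=\|D\|_F^2+2b^2+\omega^2$. Since $0<\ell<\omega^2\le w^2$, we have $0<g<w$. Inequality (13) gives $\mu(e^2-gw)\le g(w-g)$, which rearranges to
$$(1-\delta)(e^2-g^2)\le2g(w-g).\tag{14}$$
The normalization $\lambda=1$ gives $Q+N\succeq I$. Hence
$$Q\succeq(1-\omega)I\succeq(1-w)I,\qquad b^2\ge w-\omega^2.\tag{15}$$
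In particular, $w\le e^2$. So $w\le1$ whenever $e\le1$. Also $w\le1$ when $r^\star=1$, because then $Q+N=1$.

Taking $Y_2$ of rank one in (3) and letting its norm grow shows that $\lambda_{\max}(\Gamma)\le\lambda_{\min}(S)$. Since $g\le\lambda_{\max}(\Gamma)$, we obtain $S\succeq gI$.

Write $Z_1=OQ^{1/2}$, where $O\in\mathbb R^{r\times r^\star}$ has orthonormal columns, and put $c=\|DO\|_F$. On the $q$-dimensional orthogonal complement of $\operatorname{range}O$, the matrix $D$ acts as $S$. Thus $\|D\|_F^2\ge c^2+qg^2$. Moreover, $gI\preceq O^TSO\preceq Q+cI$ and $\lambda_{\min}(Q)\le b^2/w$. Therefore
$$e^2\ge c^2+qg^2+2b^2+\omega^2,\qquad g\le b^2/w+c.\tag{16}$$

### B.2 A scalar form of the Hessian condition

The matrices above need not commute, and $\Gamma$ may be indefinite. The next lemma handles both difficulties. For $t\ge1$ and $x,\alpha\ge0$, define
$$K(x,\alpha)=(t\sqrt{x+\alpha}-\sqrt x)^2=t(\sqrt{x+\alpha}-\sqrt x)^2+t(t-1)\alpha+(t-1)^2x.$$
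The first term on the right is nonincreasing in $x$ and increasing in $\alpha$. So for $x\ge p\ge0$ and $\alpha\ge c$,
$$K(x,c)\le K(p,c)+(t-1)^2(x-p),\qquad K(p,c)\le K(p,\alpha)-(t-1)^2(\alpha-c).\tag{17}$$

**Lemma 9.** *Suppose that $Q\succeq pI$ with $p>0$, and put $\beta=b^2/w-p$. If $\alpha\ge c$ and $t\ge\sqrt{1+\alpha/p}$, then*
$$(1+2t^2)g\le w+2K(p,\alpha)+2(t-1)^2(c+\beta-\alpha).\tag{18}$$

*Proof.* Let $\psi(\gamma,z)=\sup_y\{\gamma\|y\|^2-\|X_1y-Z_1z\|^2\}$. We claim that for $\gamma\le\lambda_{\min}(S)$,
$$\psi(\gamma,z)\ge\big(t^2\gamma-K(p,c)\big)\|z\|^2-(t-1)^2z^T(Q-pI)z.\tag{19}$$
By homogeneity, assume $\|z\|=1$.

Suppose first that $\gamma\le0$. Take $v=Z_1Q^{-1}z$ and $y=X_1^Tv$. Then $v\in\operatorname{range}O$, $\|v\|^2\le1/p$ and $Z_1^Tv=z$. Hence
$$\|y\|^2=1+v^TDv\le1+c/p\le t^2,$$
$$\|X_1y-Z_1z\|^2=\|Dv\|^2\le c^2/p\le K(p,c).$$
These two bounds prove (19).

Suppose next that $0<\gamma<\lambda_{\min}(S)$. Maximizing the quadratic gives
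$$\psi(\gamma,z)=\gamma z^TZ_1^T(S-\gamma I)^{-1}Z_1z.$$
We have $0\prec O^T(S-\gamma I)O\preceq Q+(c-\gamma)I$, and therefore
$$O^T(S-\gamma I)^{-1}O\succeq\big(O^T(S-\gamma I)O\big)^{-1}\succeq\big(Q+(c-\gamma)I\big)^{-1}.$$
It follows that $\psi(\gamma,z)\ge\gamma z^TQ(Q+(c-\gamma)I)^{-1}z$. For each eigenvalue $x$ of $Q$,
$$\frac{\gamma x}{x+c-\gamma}=\max_\tau\big\{\gamma\tau^2-(\tau\sqrt{x+c}-\sqrt x)^2\big\}\ge t^2\gamma-K(x,c).$$
The first inequality in (17) now gives (19). The case $\gamma=\lambda_{\min}(S)$ follows by taking a limit, since $\psi$ is nondecreasing in $\gamma$.

Choose the basis so that $\Gamma=\operatorname{diag}(\gamma_j)$, and let $z_j^T$ be the rows of $Z_2$. Condition (3) separates over the rows of $Y_2$ and gives
$$\ell+2\sum_j\psi(\gamma_j,z_j)\le\omega^2\le w^2.$$
We have $\sum_j\|z_j\|^2=w$, $\sum_j\gamma_j\|z_j\|^2=gw$ and $\sum_jz_j^TQz_j=b^2$. Substituting (19) and dividing by $w$ yields
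$$(1+2t^2)g\le w+2K(p,c)+2(t-1)^2\beta.$$
The second inequality in (17) gives (18). ∎

### B.3 The dominating point

When $w\le1$, we prove the conclusion of Lemma 7 with $R_q$ and $d_q$. When $w>1$, we prove it with $R_0$ and $d_0$. This suffices, because $R_0\le R_q$, $d_0\le d_q$, and $w\le1$ whenever $r^\star=1$ or $e\le1$.

For $w\le1$, define $\hat a\ge0$ by
$$\hat a^2=e^2-qg^2-2w+w^2.$$
This is well defined, since (15) and (16) give
$$\hat a^2\ge c^2+2b^2+\omega^2-2w+w^2\ge c^2+\big(b^2-w(1-w)\big)\ge c^2.\tag{20}$$

**Case 1: $w\le1$ and $3g\le w$.** We take $(w',g')=(w,g)$. It suffices to show $a(w,g)\le\hat a$. Indeed, this gives $R_q\le e^2$, and then (14) gives $d_q\le\delta$. Since $a(w,g)\le g$, we may assume $\hat a<g$.

Put $p=1-w$ and $\beta=b^2/w-p$. By (20) and $c\le\hat a<w/3$,
$$w\beta\le(\hat a-c)(\hat a+c)\le w(\hat a-c).$$
So $c+\beta\le\hat a$. By (16), $s:=p+\hat a\ge g$, which forces $p>0$. Lemma 9 with $\alpha=\hat a$ gives
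$$g\le w+2\big[(s-g)t^2-2t\sqrt{sp}+p\big]\qquad\text{for all }t\ge\sqrt{s/p}.$$
Letting $t\to\infty$ rules out $s=g$. Since $0<s-g<p$, the value $t=\sqrt{sp}/(s-g)$ is admissible. It gives $g\le w-2pg/(s-g)$, which rearranges to
$$\hat a\ge g+p\,\frac{3g-w}{w-g}.$$
As $\hat a\ge0$, we conclude that $\hat a\ge a(w,g)$.

**Case 2: $w\le1$ and $3g>w$.** We first prove
$$(1-w)(3g-w)\le2(\hat a^2-g^2).\tag{21}$$
This time put $p=1-\omega\ge1-w$ and $\beta=b^2/w-p\ge0$. The first inequality in (20) becomes
$$\hat a^2\ge c^2+2w\beta+(w-\omega)^2.$$
Let $\alpha=\max\{c,g\}$ and $\beta'=c+\beta-\alpha$. If $p>0$, apply Lemma 9 with $t^2=1+\alpha/p$, for which $K(p,\alpha)=\alpha^2/p$. With $\nu=p(t-1)^2$, we obtain
$$p(3g-w)\le2\alpha(\alpha-g)+2\nu\beta'.\tag{22}$$

We have $\beta'\ge0$. This is clear if $\alpha=c$. If $\alpha=g$, it follows from (22) when $p>0$, and from (16) when $p=0$. Since either $\alpha=c$ or $\alpha+c\le2w$,
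$$\hat a^2\ge c^2+2w(\alpha-c)+2w\beta'\ge\alpha^2+2w\beta'.$$
There are three possibilities.

- If $p=0$, then $w=1$, and (21) follows from $\hat a\ge\alpha\ge g$.
- If $p>0$ and $\nu\le w$, the right side of (22) is at most $2(\alpha^2-g^2)+2w\beta'\le2(\hat a^2-g^2)$.
- If $p>0$ and $\nu>w$, then $\alpha=\nu+2\sqrt{p\nu}$ gives $\hat a^2\ge\alpha^2\ge g^2+4pw$, whereas $p(3g-w)\le2pw$.

Since $1-w\le p$, this proves (21).

Now let $h=g(w-g)\in(0,\frac14]$. If $h\le2/9$, take $g'=\sqrt{h/2}$ and $w'=3g'$. Otherwise take $w'=1$, and let $g'\le1/2$ solve $g'(1-g')=h$. In both cases,
$$(w',g')\in\mathcal P,\qquad a(w',g')=g',\qquad g'(w'-g')=h.$$
Also $g'\le g$. In the first case this holds because $h<2g^2$, and in the second because $g(1-g)\ge h$. By the AM–GM inequality,
$$w'\le3\sqrt{g\cdot\frac{w-g}2}\le w+\frac{3g-w}4.$$
Concavity of $x\mapsto2x-x^2$ and (21) give
$$2w'-w'^2\le2w-w^2+2(1-w)(w'-w)\le2w-w^2+\hat a^2-g^2.$$
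Adding $qg'^2\le qg^2$ yields $R_q(w',g')-g'^2\le e^2-g^2$. Hence $R_q(w',g')\le e^2$, and (14) gives $d_q(w',g')\le\delta$. Finally, $w'g'=h+g'^2\le h+g^2=\ell$.

**Case 3: $w>1$.** Put $k=\max\{\omega^2,1\}$ and $\tau=\ell/k\in(0,1)$. By (15) and $b^2\ge0$, we have $b^2\ge k-\omega^2$. Since $S\succeq gI$,
$$\langle D,ONO^T\rangle\ge gw-b^2=\tau k-b^2.$$
Expanding $\|D-\tau ONO^T\|_F^2\ge0$ gives $\|D\|_F^2\ge2\tau(\tau k-b^2)-\tau^2\omega^2$. Therefore
$$\begin{aligned}e^2&\ge2\tau^2k+2(1-\tau)b^2+(1-\tau^2)\omega^2\\&\ge(1+\tau^2)k+(1-\tau)^2(k-\omega^2)\ \ge\ (1+\tau^2)k.\end{aligned}$$
Substituting into (13) and using $\omega^2\le k$, we get $\mu(1-\tau+\tau^2)\le\tau(1-\tau)$. Equivalently, $\delta\ge1-2\tau(1-\tau)$.

Take $w'=1$ and $g'=\min\{\tau,1-\tau\}$. Then
$$R_0(w',g')=1+g'^2\le e^2,\qquad d_0(w',g')=1-2\tau(1-\tau)\le\delta,\qquad w'g'\le\tau\le\ell.$$
This completes the proof of Lemma 7. ∎
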